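# Dating a Volatility Jump at a Random Time: Optimal Rates and Limit Laws under Stationary Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an Itô semimartingale

$$dX_t=b_t\,dt+\sigma_t\,dW_t+dX^d_t$$

whose càdlàg volatility has a jump of fixed size at a random time $\tau$. This time may depend on $W$ in any way. The process is observed without noise at the points $t_i$ of an independent stationary point process with intensity $n$ and polynomially small mesh. Under local bounds on the drift and on the price jumps, we prove that $\tau$ can be estimated with error $O_P(r_n)$ in every such model if and only if

$$\min_i\{|t_i|+(t_{i+1}-t_i)\log n\}=O_P(r_n).$$

One estimator attains this rate for all these schemes. The optimal error is of order $(\log n)/n$ for a randomly shifted regular grid, $\sqrt{\log n}/n$ for Poisson sampling, and $1/n$ for a randomly shifted grid of sufficiently close pairs. In the last case, if the volatility is positive on both sides of $\tau$, we obtain an explicit limit law and asymptotically exact confidence intervals.

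**Key-words:** Stochastic Volatility, Non-parametric Estimation, Volatility Jump Times, Random Sampling.

**AMS Classifications:** 62M05, 62G20, 60G44.

## 1 Introduction

Some changes in volatility follow scheduled announcements. Others are set off by the price itself, for instance by a sharp fall or by the end of an unusually quiet period. In the second case the returns just before the change are not a typical sample of the old regime, because they are the returns that triggered it. We ask how accurately the change can be dated when nothing is known about the trigger.

We consider the model

$$dX_t=b_t\,dt+\sigma_t\,dW_t+dX^d_t,\qquad 0\le t\le1, \tag{1}$$

where $X^d$ contains the price jumps. One path is observed at about $n$ times $t_i$, with gaps $\Delta_i=t_{i+1}-t_i$.

Avesani and Bertrand [1, Theorem 5.1] date a jump by the crossing of two kernel estimators. For a window of $A\to\infty$ observations, they obtain a Central Limit Theorem with an error of order $\sqrt A$ observations. Their volatility is piecewise constant and its jump times are deterministic. Iacus and Yoshida [10] reach the error $1/n$ for a deterministic change time in a parametric volatility; see also De Gregorio and Iacus [6].

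In the non-parametric case, Bibinger, Jirak and Vetter [3, Section 4.2] obtain the error $\sqrt{A\log n}/n$ on a regular grid, where $A$ grows at least like a power of $n$. Bibinger and Madensoy [4] treat noisy observations. Milbradt [14] studies a random change point of vanishing size in a parametric exponential family.

We make no assumption on the way the jump time arises and no Hölder assumption on the volatility. For every independent stationary sampling scheme with polynomially small mesh, Theorem 4.1 shows that the best possible error has the order in probability of

$$R_n=\min_i\{|t_i|+\Delta_i\log n\}. \tag{2}$$

Accuracy is therefore governed by the short gaps, and schemes with the same intensity can have different optimal rates. The lower bound holds even if the two volatility levels are known, and it is realized by a model which does not change with $n$. When the gaps used by the estimator are short enough and the volatility is positive, Theorem 4.2 gives a limit law which does not depend on the trigger. The price for this generality is that the sampling must be random, although one random shift of a fixed grid suffices.

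Here is the intuition behind (2). A stopping time can wait for an event of polynomially small probability, so it can prescribe about $\log n$ Brownian increments, as in the Erdős–Rényi law [7]. It can thus disguise the volatility on a window of length $r$ down to the scale $r/\log n$. A shorter gap, at a position it cannot foresee, reveals the true volatility.

Several ingredients are classical. We compare adjacent local averages, as in [2, 3], and then minimize a cumulative sum, as in Hinkley [9]. Cosines of normalized returns come from Todorov and Tauchen [16]. Our averaging over the position of a short increment is related to Wschebor's theorem [17]. The idea that random sampling sees scales which a grid misses goes back to Shapiro and Silverman [15]. Lemma C.1 is in the spirit of the weak Brownian motions of Föllmer, Wu and Yor [8]. We combine it with rejection sampling, Le Cam's two-point method and a gliding hump argument.

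Section 2 describes the model and Section 3 the volatility estimator. Section 4 contains the main results, which Section 5 applies to particular schemes. Most proofs are in Appendices A to D.

## 2 Description of the Model

Let $(\Omega,\mathcal F,\mathcal F_t,P)$ be a stochastic basis with a Wiener process $W$. In (1), $b$ is progressively measurable and $\sigma\ge0$ is adapted and càdlàg. The process $X^d$ is the sum of the compensated jumps of size at most one and of the larger jumps. The jump measure has compensator $F_t(dx)\,dt$. We measure volatility by

$$y_t=\exp(-\sigma_t^2/2),$$

and use the following assumptions.

**(A0)** There are a constant $C_0$ and a bounded nondecreasing function $w$, with $w(0+)=0$, such that for all $t$ and all $0<\varepsilon\le1$,

$$\sigma_t^2\le C_0,\qquad \int_0^1b_s^4\,ds\le C_0,\qquad\int(x^2\wedge\varepsilon)\,F_t(dx)\le w(\varepsilon).$$

**(A1)** Almost surely, $y$ has in $(0,1)$ a unique jump of largest absolute size.

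We denote the time of this jump by $\tau$, and write $\sigma_\pm$, $y_\pm$ for the right and left limits at $\tau$. A model is *admissible* if (A1) holds and (A0) holds locally. This means that there are stopping times $S_k$, with $P(S_k\ge1)\to1$, such that each stopped process $X^{S_k}$ satisfies (A0).

Any Lévy jump component is allowed. Price and volatility may jump together, and $\sigma$ may have infinitely many jumps. Assumption (A1) only singles out a target: every jump of a càdlàg path is the unique largest one in some subinterval with rational endpoints.

For uniform bounds we use the event $\Omega(\delta,w)$ on which:

1. there is $\tau\in[\delta,1-\delta]$ with $|y_\tau-y_{\tau-}|\ge|y_t-y_{t-}|+\delta$ for all other $t\in(0,1)$;
2. for each $\varepsilon<\delta$, one can cut $[0,1)$ into intervals $[s,s')$ longer than $\varepsilon$ on each of which $y$ oscillates by at most $w(\varepsilon)$.

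The Skorokhod modulus of a càdlàg path tends to zero [5, Section 12]. By Egorov's theorem, (A1) therefore allows us to make $P(\Omega(\delta,w))$ arbitrarily close to one.

Let $\|\Delta\|$ be the greatest length of a gap $[t_i,t_{i+1}]$ which meets $[0,1]$.

**(S)** The sampling times $\Pi_n=\{t_i\}_{i\in\mathbb Z}$ form a simple stationary point process on $\mathbb R$, of intensity $n$, independent of $\mathcal F$. For some $\kappa\in(0,1)$, $P(\|\Delta\|>n^{-\kappa})\to0$.

We observe the pairs $(t_i,X_{t_i})$ with $t_i\in[0,1]$. We work on the product space, and $E'$ denotes integration over $\Pi_n$ alone.

**Example 1.** The equation $dX_t=b(t,X_t)dt+\sigma(t)h(X_t)dW_t$ of [1], with $h$ continuous, $\sigma(\cdot)$ càdlàg and the fourth moment of the drift bounded, satisfies (A0) locally.

**Example 2.** Let $\sigma_-\ne\sigma_+$ be positive constants and $\theta$ a stopping time with values in $(0,1)$. The *two-level model*

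$$X^\theta_t=\sigma_-W_{t\wedge\theta}+\sigma_+(W_t-W_{t\wedge\theta}) \tag{3}$$

is admissible, with $\tau=\theta$.

Unless stated otherwise, constants $C$ depend only on $C_0,w,\delta$. Terms $o(\cdot)$ are bounded deterministically and may also depend on the sequence of sampling laws.

## 3 Volatility Estimation

### 3.1 Description of the Estimator

Fix $L=L_n\in[\log n,\log^2n]$ and put $a=1/\log n$. Each time $s$ selects a gap which is both near and short:

$$R(s)=\min_i\{|s-t_i|+L\Delta_i\},\qquad i(s)=\text{the smallest minimizer}.$$

For $L=\log n$ we have $R(0)=R_n$. The selected gap lies in $[s-R(s),s+R(s)]$ and has length at most $R(s)/L$.

For $i<j$, the cost of gap $i$ minus the cost of gap $j$ is nondecreasing in $s$. Hence $i(s)$ is nondecreasing, and the *cell* $\{s:i(s)=i\}$ of each gap is an interval. The process $(R(s),t_{i(s)}-s)$ is stationary. Fubini's theorem and the definition of the intensity give, for every interval $I$ and every $r>0$,

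$$E'\,\mathrm{Leb}\{s:t_{i(s)}\in I\}=|I|,\qquad P(R(0)\le r)\le2nr. \tag{4}$$

If $\|\Delta\|\le n^{-\kappa}$, then

$$R(s)\le\bar r:=(L+1)n^{-\kappa}\quad\text{for }s\in[0,1].$$

For large $n$ and $s\in[a,1-a]$, the selected gap then lies in $[0,1]$. In practice one minimizes over the observed gaps only, which makes a difference on an event of probability $o(1)$.

Define

$$Z_i=\frac{X_{t_{i+1}}-X_{t_i}}{\sqrt{\Delta_i}},\qquad Y(s)=\cos Z_{i(s)}.$$

The left and right estimators of $y$ are

$$\hat y_-(t)=\frac1a\int_{t-a}^tY(s)\,ds,\qquad \hat y_+(t)=\frac1a\int_t^{t+a}Y(s)\,ds .$$

They are flat kernel estimators in which each return is weighted by the length of its cell within the window.

### 3.2 Local Consistency

Let $\tilde\tau$ be the smallest maximizer of $|\hat y_+(t)-\hat y_-(t)|$ on $[2a,1-2a]$, and put $\hat y_\pm=\hat y_\pm(\tilde\tau)$.

**Proposition 3.1** *Assume (A0) and (S). On $\Omega(\delta,w)$, outside an event of probability $o(1)$,*

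$$\tilde\tau-\tau=o(a),\qquad \hat y_\pm=y_\pm+o(1).$$

**Proof:** See Appendix A. ∎

## 4 Volatility Jump Time Estimation

### 4.1 The Optimal Rate

The estimator $\hat\tau_n$ is the smallest minimizer on $[\tilde\tau-a,\tilde\tau+a]$ of

$$\Gamma(t)=(\hat y_+-\hat y_-)\int_{\tilde\tau}^t\Big(Y(s)-\frac{\hat y_++\hat y_-}2\Big)ds .$$

It requires no knowledge of the law of the sampling times.

**Proposition 4.1** *Assume (A0) and (S). Uniformly in $r>0$ and $K\ge1$,*

$$P\big(\Omega(\delta,w)\cap\{|\hat\tau_n-\tau|>Kr\}\big)\le C\big[P(R(0)>r)+K^{-1/2}\big]+o(1).$$

**Proof:** See Appendix B. ∎

For the converse, take the basis generated by $W$ and by an independent $\mathcal F_0$-measurable array $(U_{m,j})_{m,j\ge1}$ of independent uniform variables on $[0,1]$. A stopping time has *order $m$* if it is a function of $W$ and of the first $m$ rows of the array.

**Proposition 4.2** *Assume (S) and fix positive $\sigma_-\neq\sigma_+$. There are $\gamma>0$ and $\eta_n\to0$ with the following property. Let $r>0$, let $\check\tau$ be any estimator, and let $\theta\in[1/2,3/4]$ be a stopping time of order $m$. Then there is a stopping time $\theta'\in[\theta,\theta+n^{-\kappa/3}]$ of order $m+1$ such that*

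$$P\big(|\check\tau(X^{\theta'})-\theta'|\ge\gamma r/2\big)\ge\tfrac14P(R_n>r)-\eta_n .$$

**Proof:** See Appendix C. ∎

With $\theta=1/2$ and $L=\log n$, these propositions give matching minimax rates. The same rates are optimal when the model is held fixed.

**THEOREM 4.1** *Assume (S), take $L=\log n$, and fix two distinct positive levels in (3). For any sequence $r_n>0$, the following are equivalent.*

*(i) $R_n=O_P(r_n)$.*

*(ii) $\hat\tau_n-\tau=O_P(r_n)$ in every admissible model.*

*(iii) Some sequence of estimators, which may use the two levels, has error $O_P(r_n)$ in every model (3) with these levels and with $\theta\in[1/2,3/4]$.*

**Proof:** Proposition 4.1 and localization show that (i) implies (ii). Clearly (ii) implies (iii). Appendix C.3 shows that (iii) implies (i). ∎

### 4.2 The Limit Law

Call a gap *retained* if its cell has positive length. Number the retained gaps in increasing order, so that their left ends satisfy $t_{(0)}\le0<t_{(1)}$. Let $\Delta_{(j)}$ be their lengths, and let $s_{j-1}<s_j$ be the endpoints of their cells.

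**(S′)** We have $r_n\log n\to0$, $R(0)=O_P(r_n)$, and $\Delta_{(j)}=o_P(r_n/\log n)$ for each $j$. The finite-dimensional laws of $(t_{(j)}/r_n,s_j/r_n)_{j\in\mathbb Z}$ converge to those of $(x_j,v_j)_{j\in\mathbb Z}$. Almost surely, $x_0<0<x_1$, $v_{j-1}<v_j$, and $v_j\to\pm\infty$ as $j\to\pm\infty$.

Take $(v_j)$ independent of $\mathcal F$. Let $(\zeta_j)$ be independent standard normal variables, independent of both. Put $\sigma_{[j]}=\sigma_-$ for $j\le0$ and $\sigma_{[j]}=\sigma_+$ for $j\ge1$. Let $V$ be the continuous function with $V(0)=0$ whose slope on $(v_{j-1},v_j)$ is

$$D_j=(y_+-y_-)\Big(\cos(\sigma_{[j]}\zeta_j)-\frac{y_++y_-}2\Big). \tag{5}$$

**THEOREM 4.2** *Assume (S) and (S′). In every admissible model with $\sigma_-\sigma_+>0$ almost surely, $V$ has almost surely a unique minimizer, and*

$$r_n^{-1}(\hat\tau_n-\tau)\longrightarrow\operatorname{argmin}V\qquad\mathcal F\text{-stably in law}.$$

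**Proof:** See Appendix D. ∎

The model enters the conditional limit law only through $\sigma_-$ and $\sigma_+$. For given levels, a deterministic date and a hitting time have the same limit.

## 5 What Do Particular Sampling Schemes Give?

Call $r_n$ *attainable* if the statements of Theorem 4.1 hold. By (4), an attainable rate always satisfies $\liminf nr_n>0$.

**Corollary 5.1** *Let $\Pi_n$ be a stationary renewal process with gaps distributed as $G/n$, where $G>0$, $EG=1$ and $EG^2<\infty$. Put $H(x)=P(G\le x)$ and*

$$k_n=\inf_{x>0}\{x\log n+1/H(x)\}.$$

*Then $r_n$ is attainable if and only if $k_n/n=O(r_n)$.*

**Proof:** The expected number of gaps longer than $n^{-\kappa}$ which meet $[0,1]$ is $E[(n+G)1_{\{G>n^{1-\kappa}\}}]$. Hence (S) holds for $\kappa<1/2$.

Choose $x$ with $x\log n+1/H(x)\le2k_n$. With probability at least $1-e^{-K/2}$, one of the first $\lceil Kk_n\rceil$ gaps starting after zero has length at most $x/n$. These gaps start before a time which is $O_P(Kk_n/n)$. Thus $R_n=O_P(k_n/n)$.

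Conversely, let $\varepsilon\le1/2$ and $x=\varepsilon k_n/\log n$, so that $H(x)\le2/k_n$. The event $R_n\le\varepsilon k_n/n$ requires a point within $\varepsilon k_n/n$ of zero followed by a gap of length at most $x/n$. The expected number of such points is $2\varepsilon k_nH(x)\le4\varepsilon$. ∎

In particular:

| Sampling scheme | Optimal error |
|---|---|
| Randomly shifted regular grid | $(\log n)/n$ |
| Poisson process | $\sqrt{\log n}/n$ |
| Renewal process with $H(x)\asymp x^\beta$ at $0$, $\beta>0$ | $(\log n)^{\beta/(1+\beta)}/n$ |

The logarithm can be removed entirely.

**Corollary 5.2** *Let $U$ be uniform on $[0,1]$ and independent of $\mathcal F$, and let $0<g_n=o(1/(n\log n))$. Take $L=\log n$ and*

$$\Pi_n=\{2(k+U)/n,\ \ 2(k+U)/n+g_n:\ k\in\mathbb Z\}.$$

*Then $1/n$ is attainable. In every admissible model with $\sigma_-\sigma_+>0$ almost surely,*

$$n(\hat\tau_n-\tau)\longrightarrow2J+2U-1\qquad\mathcal F\text{-stably in law},$$

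*where $J$ minimizes the two-sided walk $S_0=0$, $S_j-S_{j-1}=D_j$, and is independent of $U$.*

**Proof:** A long gap costs at least $L/n$, whereas the nearest short gap costs at most $1/n+Lg_n$. So for large $n$ exactly the short gaps are retained. Then (S′) holds with $r_n=2/n$, $x_j=j-1+U$ and $v_j=j-\frac12+U$. ∎

**Remark 5.1 (confidence intervals).** In Corollary 5.2, the conditional distribution function $\Phi_{\sigma_-,\sigma_+}$ of the limit is continuous. It also depends continuously on the distinct positive levels. Indeed, the uniform strong law of large numbers keeps $J$ bounded as the levels vary locally, and the minimizer is almost surely unique. Put $\hat\sigma_\pm^2=-2\log\hat y_\pm$. By Proposition 3.1 and stable convergence,

$$\{t:\ \alpha/2\le\Phi_{\hat\sigma_-,\hat\sigma_+}(n(\hat\tau_n-t))\le1-\alpha/2\}$$

is an interval of length $O_P(1/n)$ whose coverage tends to $1-\alpha$.

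**Remark 5.2 (a limit law for Poisson sampling).** Let $L/\log n\to\infty$ and $r_n=\sqrt L/n$. By the law of rare events, the points $(t_i/r_n,L\Delta_i/r_n)$ converge to a unit Poisson process of points $(x,z)$ in $\mathbb R\times[0,\infty)$. On a compact interval, the envelope $v\mapsto\min(|v-x|+z)$ involves finitely many points, which are almost surely in general position. Hence (S′) holds, the $v_j$ being the places where the minimizing point changes. Theorem 4.2 thus applies at a rate which misses the optimal one by an arbitrarily slowly growing factor. We do not claim a limit law at the optimal Poisson rate itself.

**Remark 5.3 (deterministic grids).** In the setting of [1] the grid is deterministic. Take $L=1$ and $n=\lfloor1/\|\Delta\|\rfloor$. In an admissible model, $\hat\tau_n-\tau$ is then $O_P(\|\Delta\|)$ if $\tau$ is deterministic, and $O_P(\|\Delta\|\log n)$ in general. The proof is at the end of Appendix B.

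All these results concern observations without noise. Since they rely on short gaps, they do not carry over to data with microstructure noise.

## A APPENDIX (Exponential Martingales and Local Consistency)

Write $\mathbf i=\sqrt{-1}$ and

$$\Psi_v(u)=-\mathbf iub_v+\tfrac12u^2\sigma_v^2+\int\big(1-e^{\mathbf iux}+\mathbf iux1_{\{|x|\le1\}}\big)F_v(dx).$$

For real $u$, the process $\exp\{\mathbf iuX_t+\int_0^t\Psi_v(u)dv\}$ is a local martingale [11, Corollary II.2.48].

Fix the sampling times, a gap $[t_i,t_{i+1}]\subset[0,1]$ and $\lambda\in\mathbb R$. With $u=\lambda/\sqrt{\Delta_i}$ and $t^*=(t\vee t_i)\wedge t_{i+1}$, put

$$\mathcal E_i^\lambda(t)=\exp\Big\{\mathbf iu(X_{t^*}-X_{t_i})+\int_{t_i}^{t^*}\Psi_v(u)\,dv\Big\}.$$

Let $\bar\sigma_i^2$ be the average of $\sigma^2$ over the gap.

**Lemma A.1** *Under (A0), $\mathcal E_i^\lambda$ is a martingale bounded by a constant $C_\lambda$. It starts at one, moves only during the gap, and satisfies*

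$$\mathcal E_i^\lambda(1)=\exp\{\mathbf i\lambda Z_i+\lambda^2\bar\sigma_i^2/2+e_i\},\qquad|e_i|\le C_\lambda\big(\Delta_i^{1/4}+w(\Delta_i^{1/2})\big).$$

**Proof:** By Hölder's inequality, the drift contributes at most $|\lambda|(C_0\Delta_i)^{1/4}$. Separating the cases $x^2\le\sqrt{\Delta_i}$ and $x^2>\sqrt{\Delta_i}$, we get

$$\Delta_i\big|1-e^{\mathbf iux}+\mathbf iux1_{\{|x|\le1\}}\big|\le(2+|\lambda|+\lambda^2)(x^2\wedge\sqrt{\Delta_i}).$$

This bounds both $e_i$ and $\mathcal E_i^\lambda$. A bounded local martingale is a martingale. ∎

Define the bounded process

$$\xi(s)=\operatorname{Re}\mathcal E^1_{i(s)}(1)-1 .$$

On $\Omega(\delta,w)$, fix a partition corresponding to $\varepsilon=4a$. For large $n$ we have $w(4a)<\delta$, so $\tau$ is a cut point.

Suppose that $R(s)\le\bar r$ and that the gap $i(s)$ lies in one piece of the partition. Let $y^*$ be a value or a limit value of $y$ on this piece. Since $\exp(-\bar\sigma_{i(s)}^2/2)$ is within $w(4a)$ of $y^*$, Lemma A.1 gives

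$$Y(s)=y^*(1+\xi(s))+o(1). \tag{6}$$

This relation is pathwise and uniform in $s$.

**Proof of Proposition 3.1:** Fix sampling times with $\|\Delta\|\le n^{-\kappa}$. For an interval $I\subset[a,1-a]$, the integral $\int_I\xi$ is a weighted sum of bounded martingale differences. The weights are at most $2\bar r$ and add up to $|I|$. Hence

$$E\Big[\Big(\int_I\xi\Big)^2\,\Big|\,\Pi_n\Big]\le C\bar r|I|. \tag{7}$$

Apply Chebyshev's inequality to $\int_a^t\xi$, at level $\bar r^{1/4}$, for $t$ on a grid of step $\bar r^{1/4}$. Since $\xi$ is bounded, we obtain

$$\sup_I\Big|\int_I\xi\Big|\le C\bar r^{1/4}=o(a)$$

outside an event of probability $C\bar r^{1/4}$.

Let $I\subset[a,1-a]$ lie in one piece and have length at most $a$. Formula (6) applies on $I$ except within distance $\bar r$ of its ends, so $\int_IY=y^*|I|+o(a)$.

Consequently $\hat y_+(t)-\hat y_-(t)=o(1)$ if $(t-a,t+a)$ contains no cut point. Otherwise it contains exactly one cut point $p$, and

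$$\hat y_+(t)-\hat y_-(t)=(y_p-y_{p-})(1-|t-p|/a)+o(1).$$

The jump at $\tau$ exceeds all others by $\delta$. At the maximizer we must therefore have $p=\tau$ and $|\tilde\tau-\tau|=o(a)$. The estimate for $\int_IY$ then gives $\hat y_\pm=y_\pm+o(1)$. ∎

## B APPENDIX (Rate of Convergence of the Jump Time Estimator)

We cannot apply (7) to an interval ending at $\tau$. The next lemma recovers a bound of the same order. It averages over the sampling times first and only then takes a maximum over the possible positions of $\tau$. Put $\xi_r(s)=\xi(s)1_{\{R(s)\le r\}}$.

**Lemma B.1** *Assume (A0) and (S). Let $\tau$ be any $\mathcal F$-measurable variable in $[\delta,1-\delta]$. For large $n$, for $1/(4n)\le r\le\bar r$ and for $r\le T\le\delta/2$,*

$$E\Big|\int_\tau^{\tau\pm T}\xi_r(s)\,ds\Big|\le C\sqrt{Tr}.$$

**Proof:** Put $h=r/L$. Fix $p\in r\mathbb Z\cap[3\delta/4,1-3\delta/4]$, and let $I_p$ be the interval between $p$ and $p\pm T$. For fixed sampling times,

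$$M_k=\int_{I_p}\big(\operatorname{Re}\mathcal E^1_{i(s)}(kh)-1\big)1_{\{R(s)\le r\}}\,ds$$

is an $(\mathcal F_{kh})$-martingale. It starts at zero and ends at $\int_{I_p}\xi_r$.

The gaps involved have length at most $h$. So the increment $d_k=M_k-M_{k-1}$ satisfies $|d_k|\le C\ell_k$, where

$$\ell_k=\mathrm{Leb}\{s:\ R(s)\le r,\ t_{i(s)}\in[(k-2)h,kh]\}.$$

We have $\ell_k\le2r+2h\le4r$, and $E'\ell_k\le2h$ by (4). Therefore

$$E'|d_k|\le Ch,\qquad E'd_k^2\le Crh. \tag{8}$$

All the gaps involved lie within distance $r$ of $I_p$. Thus $d_k$ vanishes outside a deterministic set of at most $5T/h$ indices.

Let $\varphi(x)=\sqrt{x^2+Tr}$, so that $|\varphi'|\le1$ and $0\le\varphi''\le(Tr)^{-1/2}$. Taylor's formula and (8) give

$$E'\Big|\int_{I_p}\xi_r\Big|\le\sqrt{Tr}+\bar M^p+\frac{\sum_kE'd_k^2}{2\sqrt{Tr}}\le\bar M^p+C\sqrt{Tr},$$

where

$$\bar M^p=\sum_kE'[\varphi'(M_{k-1})d_k].$$

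By Fubini's theorem, the terms of $\bar M^p$ are martingale differences on $\Omega$. By (8) they are bounded by $Ch$. Hoeffding's lemma yields $E\exp(z\bar M^p)\le\exp(Cz^2Th)$ for real $z$. There are at most $4n$ values of $p$, and $L\ge\log n$, so

$$E\max_p|\bar M^p|\le C\sqrt{Th\log n}\le C\sqrt{Tr}.$$

Let $\tau'$ be $\tau$ rounded down to $r\mathbb Z$. It does not depend on the sampling times, and hence

$$E\Big|\int_{I_{\tau'}}\xi_r\Big|\le E\max_pE'\Big|\int_{I_p}\xi_r\Big|\le C\sqrt{Tr}.$$

Replacing $\tau'$ by $\tau$ changes the integral by at most $Cr\le C\sqrt{Tr}$. ∎

**Proof of Proposition 4.1:** Put $\tau=1/2$ outside $\Omega(\delta,w)$. For $r<1/(4n)$ the bound is trivial by (4). The case $r>\bar r$ follows from the case $r=\bar r$, because $P(R(0)>\bar r)\to0$. So assume $1/(4n)\le r\le\bar r$.

Fix $\varepsilon\in(0,1)$. Apply Lemma B.1 and Markov's inequality at those lengths $T_j=Kr(1+\varepsilon)^j$, $j\ge0$, which do not exceed $2a$. Sum over $j$, and use the boundedness of $\xi_r$ between successive lengths. Outside an event of probability $C_\varepsilon K^{-1/2}$, we get

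$$\Big|\int_\tau^t\xi_r\Big|\le C\varepsilon|t-\tau|\qquad\text{whenever }Kr\le|t-\tau|\le2a. \tag{9}$$

The maximal ergodic inequality [13, Chapter 1] states that a nonnegative measurable stationary process $g$ satisfies

$$P\Big(\sup_{T>0}T^{-1}\int_0^Tg>\varepsilon\Big)\le Eg(0)/\varepsilon .$$

The process $R(\tau+\cdot)$ has the law of $R(\cdot)$. So, outside an event of probability $2P(R(0)>r)/\varepsilon$, the set $\{s:R(s)>r\}$ occupies at most a fraction $\varepsilon$ of every interval with endpoint $\tau$.

Work on $\Omega(\delta,w)$, outside these two events and that of Proposition 3.1. If $R(s)\le r$ and $r<|s-\tau|\le2a$, the gap $i(s)$ lies in the piece adjacent to $\tau$ on the side of $s$. By (6) and (9), for $Kr\le|t-\tau|\le2a$,

$$\Big|\frac1{t-\tau}\int_\tau^tY-y_\pm\Big|\le C(\varepsilon+K^{-1})+o(1),$$

where $\pm$ is the sign of $t-\tau$.

Choose $\varepsilon$ and $K_0$, depending only on $C_0,w,\delta$, so that the right side is at most $\delta/4$ for $K\ge K_0$ and large $n$. Since $|y_+-y_-|\ge\delta$ and $\hat y_\pm=y_\pm+o(1)$, it follows that $\Gamma(t)>\Gamma(\tau)$ for all these $t$.

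The search interval contains $\tau$ and lies in $[\tau-2a,\tau+2a]$. Therefore $|\hat\tau_n-\tau|\le Kr$. Increasing $C$ covers the case $K<K_0$. ∎

**Proof of Remark 5.3:** Here $R(s)\le2\|\Delta\|$ throughout $[0,1]$. Proposition 3.1 remains valid, since its proof does not use stationarity, and the ergodic inequality is not needed.

For deterministic $\tau$, the argument for (7) gives the conclusion of Lemma B.1 with $r=2\|\Delta\|$. For general $\tau$, take $r=\|\Delta\|\log n$. Hoeffding's lemma gives $E\exp(z\int_{I_p}\xi)\le\exp(Cz^2T\|\Delta\|)$, so $E\max_p|\int_{I_p}\xi|\le C\sqrt{Tr}$. In both cases the rest of the preceding proof is unchanged. ∎

## C APPENDIX (Proof of the Lower Bounds)

In this appendix $L=\log n$ and $c_\pm=\sigma_\pm^2$. Constants depend only on $c_\pm$ and $\kappa$.

### C.1 Imitating One Volatility with Another

Let $P_\pm$ be the law of $\sigma_\pm W$ on $[0,T]$. These two laws are mutually singular. Nevertheless, a law equivalent to $P_-$ can agree exactly with $P_+$ on all sufficiently coarse grids at once.

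**Lemma C.1** *There is a constant $C_1$ such that, for all $T\ge h>0$, there is a probability law $Q=fP_-$ with the following properties.*

*(i) If $0=u_0<\dots<u_m=T$ and all $u_j-u_{j-1}\ge h$, then the values $(x(u_j))_j$ of the path have the same law under $Q$ and $P_+$.*

*(ii) The mean and the variance of $\log f$ under $Q$ are at most $C_1T/h$.*

**Proof:** Let $\Lambda_\varepsilon(u)=\varepsilon^{-1}(1-|u|/\varepsilon)_+$. Its integral is one, $\int|u|\Lambda_\varepsilon(u)du=\varepsilon/3$, and its Fourier transform takes values in $[0,1]$. Put $d=c_+-c_-$ and, for $\varepsilon\in(0,1)$,

$$k=\frac d{1-\varepsilon}(\Lambda_\varepsilon-\varepsilon\Lambda_1).$$

This function is even and supported in $[-1,1]$, and

$$\int k=d,\qquad\int|u|k(u)\,du=0. \tag{10}$$

For either sign of $d$,

$$c_-+\hat k\ge\min(c_-,c_+)-\frac{|d|\varepsilon}{1-\varepsilon}.$$

Fix $\varepsilon$ so that the right side is positive.

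Let $\mathcal K$ be the symmetric Hilbert–Schmidt operator on $L^2[0,T]$ with kernel $h^{-1}k((s-t)/h)$. Take an orthonormal eigenbasis $(\phi_j)$, with eigenvalues $c_-\beta_j$. By Plancherel's theorem, the numbers $1+\beta_j$ lie in a fixed compact subset of $(0,\infty)$. Computing the Hilbert–Schmidt norm gives

$$\sum_j\beta_j^2\le c_-^{-2}\|k\|_2^2\,T/h .$$

Under $P_-$, the coordinates $c_-^{-1/2}\int\phi_j\,dx$ are independent standard normal variables which determine the path. By Kakutani's theorem [12], the product of the laws $N(0,1+\beta_j)$ is equivalent to the product of the laws $N(0,1)$ when all $\beta_j>-1$ and $\sum\beta_j^2<\infty$. Let $f$ be its density, evaluated at these coordinates, and put $Q=fP_-$. Then

$$E_Q\log f=\tfrac12\sum_j\big(\beta_j-\log(1+\beta_j)\big),\qquad\operatorname{Var}_Q\log f=\tfrac12\sum_j\beta_j^2 .$$

This proves (ii).

Under $Q$ the path is centred Gaussian, and $\int g\,dx$ has variance $c_-\|g\|^2+\langle g,\mathcal Kg\rangle$. For $u\ge h$, (10) gives

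$$\operatorname{Var}_Q\big(x(s+u)-x(s)\big)=c_-u+\int(u-|v|)\,h^{-1}k(v/h)\,dv=c_+u .$$

Since $x(0)=0$, the variances of the pairwise differences determine the law of $(x(u_j))_j$. This proves (i). ∎

### C.2 Proof of Proposition 4.2

We may assume that $n$ is large and that $r\le\bar r$, because $P(R_n>\bar r)\to0$. Choose $\gamma\in(0,1/4]$ with $32C_1\gamma\le\kappa/16$, and put

$$T=\gamma r,\qquad h=\frac r{32\log n},\qquad N=\lceil n^{\kappa/2}\rceil,\qquad q=N^{-3/4}.$$

Then $T\ge h$ and $NT\le n^{-\kappa/3}\le1/4$. No $o(1)$ below depends on $r$, $\theta$ or $\check\tau$.

**First Step: two stopping times.** Take $Q=fP_-$ from Lemma C.1. The mean and the variance of $\log f$ under $Q$ are at most $(\kappa/16)\log n$, whereas $\log N^{1/4}\ge(\kappa/8)\log n$. Chebyshev's inequality gives $Q(f>N^{1/4})=o(1)$. Hence

$$Q^*=Q(\,\cdot\mid f\le N^{1/4})$$

is within $o(1)$ of $Q$ in total variation, and has a density $f^*\le2N^{1/4}$ with respect to $P_-$.

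Consider the blocks $[\theta+(j-1)T,\theta+jT]$, $j\ge1$. Let $B_j$ be the path of increments of $\sigma_-W$ on block $j$. By the strong Markov property, the $B_j$ are independent, have law $P_-$, and are independent of $\mathcal F_\theta$. The variables $U_j=U_{m+1,j}$ are independent of $(\theta,W)$. Define

$$\nu_0=\min\{j:U_j\le q\},\qquad\theta^0=\theta+((\nu_0-1)\wedge N)\,T,$$

$$\nu_1=\min\{j:U_j\le qf^*(B_j)\},\qquad\theta^1=\theta+(\nu_1\wedge N)\,T.$$

Both $\theta^0$ and $\theta^1$ are stopping times of order $m+1$ in $[\theta,\theta+n^{-\kappa/3}]$. In model $X^{\theta^0}$ the volatility jumps at the start of the selected block, and in model $X^{\theta^1}$ it jumps at the end.

Write $\nu$ for the selected index in either model. Since $qf^*\le1$, in both models $\nu$ is geometric with parameter $q$ and is independent of the past $(\theta,W_{\cdot\wedge\theta})$. In particular $P(\nu>N)=o(1)$.

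**Second Step: comparison of the paths.** Condition on the past and on $\nu=j\le N$. The increments of $X$ on the first $j$ blocks have the respective laws

$$P_-^{\otimes(j-1)}\otimes P_+\qquad\text{and}\qquad P_*^{\otimes(j-1)}\otimes Q^*,\qquad\text{where }\frac{dP_*}{dP_-}=\frac{1-qf^*}{1-q}.$$

In both models, $X$ then continues as an independent Brownian motion with variance $c_+$. We have

$$\chi^2(P_*,P_-)=\frac{q^2\operatorname{Var}_{P_-}f^*}{(1-q)^2}\le8q^2N^{1/4}.$$

The $\chi^2$-divergence for the first $j-1$ blocks is thus at most $\exp(8N^{-1/4})-1$. Up to $o(1)$ in total variation, we may therefore replace the second law by $P_-^{\otimes(j-1)}\otimes Q$.

Call an interval *coarse* if its endpoints and the sampling times inside it are pairwise at least $h$ apart. Let $\mathcal A$ be the event that $\nu\le N$ and block $\nu$ is coarse. The observations depend on this block only through the values of its path at its sampling times and endpoints. By Lemma C.1(i), the laws of $(\Pi_n,\theta,\nu,\text{observations})$ in the two models, restricted to $\mathcal A$, differ by $o(1)$ in total variation.

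On $\mathcal A$ the two jump times are the two ends of block $\nu$. Any value of $\check\tau$ is at distance at least $T/2$ from one of them. Hence

$$\sum_{l=0,1}P\big(|\check\tau(X^{\theta^l})-\theta^l|\ge T/2\big)\ge P(\mathcal A)-o(1). \tag{11}$$

**Third Step: the probability of $\mathcal A$.** By independence and stationarity,

$$P(\mathcal A)=P([0,T]\text{ is coarse})-o(1).$$

Suppose that $R_n>r$. Then every $t_i\in[-r/2,r/2]$ is followed by a gap longer than $16h$. For $u\in[0,16h]$, the interval $[u-h,u+T+h]$ lies in $[-r/2,r/2]$. So $[u,u+T]$ is coarse unless one of its ends is within $h$ of a sampling time.

As $u$ ranges over $[0,16h]$, each end comes within $h$ of at most two sampling times. The exceptional values of $u$ therefore have measure at most $8h$. Averaging over $u$ and using stationarity, we get

$$P([0,T]\text{ is coarse})\ge\tfrac12P(R_n>r).$$

By (11), one of $\theta^0,\theta^1$ has the required property. ∎

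### C.3 End of the Proof of Theorem 4.1

**Lemma C.2** *Let $\theta,\tau$ be stopping times with $\theta\le\tau\le\theta+\varepsilon$, where $\varepsilon\le1$. The laws of $(\Pi_n,\theta,(X^\theta_{t_i}))$ and $(\Pi_n,\theta,(X^\tau_{t_i}))$ differ in total variation by at most $2n\sqrt\varepsilon+C\varepsilon^{1/4}$.*

**Proof:** The probability that $\Pi_n$ meets $[\theta,\theta+\varepsilon+\sqrt\varepsilon]$ is at most $2n\sqrt\varepsilon$. Outside this event, condition on $\Pi_n$ and $\mathcal F_{\theta+\varepsilon}$. The observations before $\theta$ coincide.

After time $\theta+\varepsilon$, both processes are Brownian motions with variance $c_+$. Their starting points differ by $(\sigma_--\sigma_+)(W_\tau-W_\theta)$, whose mean absolute value is at most $C\sqrt\varepsilon$. They run for a time at least $\sqrt\varepsilon$ before being observed. Two normal laws with variance $v$ and means $\mu,\mu'$ are at distance at most $|\mu-\mu'|/\sqrt v$, and the Markov property completes the proof. ∎

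Suppose that (i) fails, and let $(\check\tau_n)$ be any sequence of estimators. There are $\eta>0$ and numbers $\rho_n$ such that, along a subsequence, $\rho_n/r_n\to\infty$ and $P(R_n>\rho_n)\ge\eta$.

Start from $\theta_0=1/2$, $\varepsilon_0=1/4$ and $n_0=1$. At stage $m\ge1$, make three choices.

1. Choose $n_m>n_{m-1}$ in the subsequence, with $n_m^{-\kappa/3}\le\varepsilon_{m-1}/2$ and $\eta_{n_m}\le\eta/16$.
2. Apply Proposition 4.2 to $\theta_{m-1}$, $\check\tau_{n_m}$ and $r=\rho_{n_m}$. Call the resulting stopping time $\theta_m$.
3. Choose $0<\varepsilon_m\le\min(\varepsilon_{m-1}/2,\gamma\rho_{n_m}/4)$ so that the bound of Lemma C.2 for $n_m$ is at most $\eta/16$.

The $\theta_m$ stay in $[1/2,3/4]$ and increase to a stopping time $\tau$. Moreover $\tau-\theta_m\le\sum_{l\ge m}\varepsilon_l/2\le\varepsilon_m$. Proposition 4.2 and Lemma C.2 give, for every $m\ge1$,

$$P\big(|\check\tau_{n_m}(X^\tau)-\tau|\ge\gamma\rho_{n_m}/4\big)\ge P\big(|\check\tau_{n_m}(X^\tau)-\theta_m|\ge\gamma\rho_{n_m}/2\big)\ge\eta/8 .$$

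In the single model $X^\tau$ the error is therefore not $O_P(r_n)$. Hence (iii) fails. ∎

## D APPENDIX (Proof of the Limit Law)

By localization, we may assume (A0) and work on $\Omega(\delta,w)$. Let $\tau'$ be $\tau$ rounded down to $n^{-2}\mathbb Z$. By (4) and (S′), $\liminf nr_n>0$, so $\tau-\tau'=o(r_n)$.

**First Step: the retained returns near $\tau$ are asymptotically Gaussian.** Fix $m\ge1$, real numbers $\lambda_{-m},\dots,\lambda_m$, and $K\ge1$. By (S′), there is $h=o(r_n/\log n)$ such that $P(\max_{|j|\le m}\Delta_{(j)}>h)\to0$. In this step, constants may also depend on $m$, $K$ and the $\lambda_j$.

For each $p\in n^{-2}\mathbb Z\cap[\delta/2,1-\delta/2]$, number the retained gaps with $p$ as the origin. Let $A_p$ be the event that, for all $|j|\le m$,

$$r_n/K\le|t_{(j)}-p|\le Kr_n,\qquad s_j-s_{j-1}\ge r_n/K,\qquad\Delta_{(j)}\le h.$$

Its probability does not depend on $p$, and $\lim_{K\to\infty}\liminf_nP(A_p)=1$ by (S′).

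Let $g$ be a continuous complex function with $|g|\le1$, and let $g_p$ be its value at $((t_{(j)}-p)/r_n,(s_j-p)/r_n)_{|j|\le m}$. Define

$$M^p_t=E'\Big[g_p1_{A_p}\prod_{|j|\le m}\mathcal E_{(j)}^{\lambda_j}(t)\Big].$$

The factors move on intervals with disjoint interiors, so $M^p$ is a bounded martingale on $\Omega$.

On $A_p$, the product can change during $[(k-1)h,kh]$ only if some $t_{(j)}$, $|j|\le m$, lies in $[(k-2)h,kh]$. In that case

$$\mathrm{Leb}\{s:t_{i(s)}\in[(k-2)h,kh]\}\ge r_n/K.$$

By (4), this has probability at most $2Kh/r_n$. So the increments of $(M^p_{kh})_k$ are bounded by $Ch/r_n$. They vanish outside a deterministic set of at most $Cr_n/h$ indices. Azuma's inequality, applied to the real and imaginary parts, gives

$$P\Big(\max_p|M_1^p-M_0^p|>\varepsilon\Big)\le4n^2\exp\big(-\varepsilon^2r_n/(Ch)\big)\longrightarrow0,$$

since $r_n/(h\log n)\to\infty$. We may therefore substitute $p=\tau'$.

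On $A_{\tau'}$ and for large $n$, the gaps with $-m\le j\le0$ lie to the left of $\tau$, and those with $1\le j\le m$ lie to its right. All are within $O(r_n)$ of $\tau$. Lemma A.1 gives

$$M_1^{\tau'}=\exp\Big(\tfrac12\sum_j\lambda_j^2\sigma_{[j]}^2\Big)\,E'\Big[g_{\tau'}1_{A_{\tau'}}e^{\mathbf i\sum_j\lambda_jZ_{(j)}}\Big]+o(1).$$

On the other hand, $M_0^p=E'[g_p1_{A_p}]$ does not depend on $p$. Letting $n\to\infty$ and then $K\to\infty$, we obtain

$$E'\Big[g_{\tau'}e^{\mathbf i\sum_j\lambda_jZ_{(j)}}\Big]\longrightarrow E\big[g((x_j,v_j)_{|j|\le m})\big]\exp\Big(-\tfrac12\sum_j\lambda_j^2\sigma_{[j]}^2\Big)$$

in probability. Take for $g$ a complex exponential. Lévy's continuity theorem shows that

$$\Big(\frac{s_j-\tau'}{r_n},\,Z_{(j)}\Big)_{j\in\mathbb Z}\longrightarrow(v_j,\,\sigma_{[j]}\zeta_j)_{j\in\mathbb Z}\qquad\text{stably}, \tag{12}$$

for the product topology.

**Second Step: convergence of the criterion.** Put

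$$V_n(v)=r_n^{-1}\big(\Gamma(\tau'+r_nv)-\Gamma(\tau')\big)$$

for $|v|\le2a/r_n$, and extend it by constants on either side. On the $j$-th rescaled cell, its slope is

$$(\hat y_+-\hat y_-)\Big(\cos Z_{(j)}-\frac{\hat y_++\hat y_-}2\Big).$$

Since $v_j\to\pm\infty$, any compact interval is covered by the cells with $|j|\le m$ with arbitrarily high probability, once $m$ and $n$ are large. By (12) and Proposition 3.1, $V_n\to V$ stably for the topology of locally uniform convergence.

**Third Step: convergence of the minimizer.** By Proposition 4.1, the sequence $\hat v_n=(\hat\tau_n-\tau')/r_n$ is tight. With probability tending to one, $\hat v_n$ minimizes $V_n$ over an interval containing $[-a/(2r_n),a/(2r_n)]$, and $a/r_n\to\infty$.

Condition on any event of $\mathcal F$ of positive probability contained in $\Omega(\delta,w)$. Every subsequential limit in law $(V,\hat v)$ of $(V_n,\hat v_n)$ satisfies $V(\hat v)\le V(v)$ for all $v$. In particular, $V$ has a minimizer.

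Given $\mathcal F$ and $(v_j)$, the slopes (5) are independent. They have no atoms, because $\sigma_\pm>0$ and $y_+\ne y_-$. So, almost surely, no slope vanishes and the values $V(v_j)$ are distinct. The minimizer is therefore unique, and $\hat v=\operatorname{argmin}V$.

This identifies the limit under every such conditioning, which is stable convergence. Since $\tau-\tau'=o(r_n)$, Theorem 4.2 follows. ∎
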